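\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\eps{\epsilon}
\def\RR{\mathcal{R}}
\def\PP{\mathcal{P}}

\title{A short proof of the $2$-approximation for submodular minimization with two variables per inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Submodular minimization with two variables per inequality}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hochbaum showed that a nonnegative submodular function can be minimized within a factor of $2$ over inequalities in two variables, if the function is monotone or the constraints have the round-up property. Her proof duplicates the variables, solves a half integral relaxation, and rounds the solution by a case analysis. We prove the theorem, for sets and for multi-sets, without any of these three steps. A majority vote shows that every minimal set meeting all feasible solutions has at most two elements. The local ratio argument for vertex cover then gives the factor $2$. We also prove the two accompanying statements: monotone constraints are solved exactly, and the factor $2$ is best possible for an objective given by an oracle.
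\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Hochbaum \cite{Hoc}, that submodular minimization with two variables per inequality has a polynomial time $2$-approximation. The problem is
\[
\begin{array}{lll}
 & \min & f(\x)\\
\mbox{(SM2-multi)}\quad & \mbox{subject to}\quad & a_{ij}x_i+b_{ij}x_j\geq c_{ij}\quad \mbox{for all } (i,j)\in A,\\
 & & x_i\in\{0,1,\ldots,u_i\}\quad \mbox{for } i=1,\ldots,n.
\end{array}
\]
The list $A$ has $m$ entries and may repeat a pair. The coefficients are real and may be zero. The function $f$ is given by a value oracle on the integer vectors $\mathbf{0}\leq\x\leq\ub$. It is {\em submodular}:
\[ f(\x)+f(\y)\geq f(\x\wedge\y)+f(\x\vee\y), \]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We write $U=\max_i u_i$. The case $U=1$, where $f$ is a set function, is called SM2.

The function $f$ is {\em monotone} if $\x\leq\y$ implies $f(\x)\leq f(\y)$. A constraint is {\em monotone} if $a_{ij}b_{ij}\leq 0$. The constraints have the {\em round-up property} if every half integral vector that satisfies the inequalities and the bounds lies coordinatewise below some feasible integer vector. This is the definition in \cite[Section 2]{Hoc}. It holds in particular if taking ceilings preserves the feasibility of half integral vectors.

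The main result is that a feasible instance with $f\geq 0$ is $2$-approximable whenever $f$ is monotone or the round-up property holds. In addition, instances with monotone constraints are solved exactly, and the factor $2$ cannot be lowered. The algorithms use a number of oracle calls and arithmetic operations polynomial in $n$, $m$ and $U$, and are strongly polynomial for SM2.

\subsection{Related research}

For linear objectives, a $2$-approximation was given by Gusfield and Pitt \cite{GP} for 2SAT, and by Hochbaum, Megiddo, Naor and Tamir \cite{HMNT} for bounded integer variables. Bar-Yehuda and Rawitz \cite{BR} obtained it with the local ratio technique of Bar-Yehuda and Even \cite{BE}. For submodular vertex cover, $2$-approximations are due to Goel et al.\ \cite{GKTW}, Iwata and Nagano \cite{IN}, and Koufogiannakis and Young \cite{KY}.

The only earlier proof of the general theorem that we know is that of \cite{Hoc}, which follows \cite{HMNT}. It makes two copies of each variable, with opposite signs, and rewrites the constraints as a monotone system on the copies. That system is encoded as a closure problem, over which a sum of two copies of $f$ is minimized. Finally, the two resulting vectors are rounded with the help of a third, feasible vector, and feasibility is checked case by case.

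The ideas used below all have precedents. The binary encoding in Section \ref{sec:clauses} is a form of the one in \cite{HN,HMNT}. Lemma \ref{lem:pairs} is an instance of the majority argument of Baker and Pixley \cite{BP}. Implied positive clauses are used to reduce linear MIN-2SAT to vertex cover by Misra et al.\ \cite{MNRS}; see also \cite{GP,Hoc97}. Lemma \ref{lem:ratio} is essentially the primal-dual set cover algorithm of Iwata and Nagano \cite{IN}, written in the style of \cite{BE} and run on a ring of sets. For monotone objectives it is known that small minimal transversals give good approximations; see the discussion of bounded blockers by Santiago and Shepherd \cite{SS}. The lower bound in Section \ref{sec:lower} is the hidden set argument of \cite{GKTW}.

\subsection{Contributions here}

Our contribution is the observation that these ideas give the whole theorem directly, including non-monotone objectives and multi-sets. The algorithm quotes two results: the solvability of 2SAT and of submodular minimization over a ring. Both are also quoted in \cite{Hoc}.

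\medskip\noindent
{\bf Summary of contributions:}
\begin{enumerate}
\item The duplicated variables and the relaxation are removed. The factor $2$ comes from the fact that a set meets a pair in at most two elements (Lemma \ref{lem:ratio}).
\item The rounding procedure and its case analysis are removed. One majority vote shows that the set computed contains a feasible solution (Lemma \ref{lem:pairs}).
\item The round-up property is used only to show that there is a greatest feasible vector (Lemma \ref{lem:top}). This also covers multi-sets, for which the round-up argument of \cite{Hoc} needs a further step (Remark \ref{rem:multi}).
\end{enumerate}
The gain is in the proof and not in the running time. With $N=\sum_i u_i$, we use up to $3N+1$ submodular minimizations on at most $N$ elements, while \cite{Hoc} uses one on $2N$ elements.

\section{Notations and preliminaries}

Let $X$ range over the subsets of a finite set $E$. A {\em literal} is a condition ``$e\in X$'' (positive) or ``$e\notin X$'' (negative). A {\em clause} is a disjunction of at most two literals. A clause with one literal of each sign is an {\em implication}. A set {\em meets} another if the two intersect.

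The sets that satisfy a list of implications and one-literal clauses form a {\em ring}, that is, a family closed under union and intersection. We use the following two subroutines.

\medskip\noindent
{\bf 2SAT} \cite{EIS}. Given a list of clauses, one can find a set satisfying all of them, or report that there is none, in polynomial time.

\medskip\noindent
{\bf Ring minimization} \cite{GLS,Sch}. Given a list of implications and one-literal clauses, and a value oracle for a submodular function on the ring they define, one can find a minimizer, or report that the ring is empty, in strongly polynomial time.

\section{$2$-approximation for SM2 and SM2-multi}

\subsection{Clauses, and the exact solution of monotone constraints}\label{sec:clauses}

Let $E=\{(i,p)\mid 1\leq i\leq n,\ 1\leq p\leq u_i\}$, and identify a vector $\x$ with the set $X=\{(i,p)\in E\mid p\leq x_i\}$. The sets obtained are exactly those that satisfy the implications
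\begin{equation}\label{eq:chain}
(i,p)\in X\ \Rightarrow\ (i,p-1)\in X\qquad (2\leq p\leq u_i).
\end{equation}
The operations $\wedge,\vee$ become $\cap,\cup$, so $f$ is a submodular function on these sets.

Consider a constraint $ax_i+bx_j\geq c$. For each pair of integers $0\leq p\leq u_i$, $0\leq q\leq u_j$ with $ap+bq<c$, write down the condition
\begin{equation}\label{eq:clause}
ax_i>ap\quad\mbox{or}\quad bx_j>bq.
\end{equation}
A vector that satisfies the constraint satisfies all these conditions. A vector that violates it fails the condition with $(p,q)=(x_i,x_j)$. Each condition is a clause: ``$ax_i>ap$'' means $(i,p+1)\in X$ if $a>0$ and $p<u_i$, means $(i,p)\notin X$ if $a<0$ and $p>0$, and otherwise is false and can be dropped. The same applies to ``$bx_j>bq$''.

So the feasible sets are exactly the solutions of the $O(nU+mU^2)$ clauses (\ref{eq:chain}) and (\ref{eq:clause}).

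\begin{theorem}\label{thm:exact}
If all constraints are monotone, then SM2-multi is solved exactly in time polynomial in $n$, $m$ and $U$. The same holds for maximizing a supermodular function.
\end{theorem}
{\bf Proof:} When $ab\leq 0$, the clause (\ref{eq:clause}) is an implication or has at most one literal. An empty clause means that the instance is infeasible. Otherwise ring minimization applies. To maximize a supermodular function, minimize its negative. \qed

\subsection{From general constraints to vertex cover}\label{sec:pairs}

From now on the instance is feasible, which is tested by 2SAT, and $f\geq 0$. We may assume that the bounds are {\em tight}: for each $i$, some feasible vector has $x_i=u_i$. To arrange this, test by 2SAT which elements $(i,p)$ lie in a feasible set, lower each $u_i$ accordingly, and form $E$ and the clauses again. This keeps the feasible vectors, and so it preserves the round-up property.

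A {\em transversal} is a subset of $E$ that meets every feasible set. Let $\PP$ be the family of transversals with at most two elements. It can be listed by 2SAT, since $P$ is a transversal exactly when adding ``$e\notin X$'' for all $e\in P$ makes the clauses unsatisfiable. The members of $\PP$ play the role of the edges in vertex cover.

\begin{lemma}\label{lem:pairs}
A set $C\subseteq E$ that meets every member of $\PP$ contains a feasible set.
\end{lemma}
{\bf Proof:} Otherwise $E\setminus C$ is a transversal. Let $P$ be a minimal transversal inside it. Then $P\notin\PP$, so $P$ has three distinct elements $e_1,e_2,e_3$. By minimality there are feasible sets $S_1,S_2,S_3$ with $S_k\cap P=\{e_k\}$. Let $M$ consist of the elements that lie in at least two of the $S_k$. In each clause some literal is satisfied by two of the $S_k$, and hence by $M$. Thus $M$ is feasible and does not meet $P$, a contradiction. \qed

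\subsection{The $2$-approximation algorithm}

Let $\RR$ be the ring of sets that satisfy all the implications among our clauses. It contains every feasible set, and $f$ is defined on it because of (\ref{eq:chain}). Let $S^*$ be an optimal feasible set.

\begin{lemma}\label{lem:ratio}
With at most $3|E|+1$ ring minimizations one can find a set $C\in\RR$ that meets every member of $\PP$ and has $f(C)\leq 2f(S^*)$.
\end{lemma}
{\bf Proof:} Start with a minimizer $C$ of $f$ on $\RR$, of value $\mu\geq 0$, and put $g=f-\mu$. While some $P\in\PP$ is disjoint from $C$, do the following.
\begin{enumerate}
\item Among the sets $Y\in\RR$ that meet $P$, find one that minimizes $g(Y)/|Y\cap P|$. Call the minimum $\eps_P$.
\item Replace $g$ by the function $X\mapsto g(X)-\eps_P|X\cap P|$, and replace $C$ by $C\cup Y$.
\end{enumerate}
Step 1 has a candidate, namely $S^*$. It takes at most three ring minimizations, one for each nonempty value of $Y\cap P$. Each round enlarges $C$, so there are at most $|E|$ rounds.

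Throughout, $g$ is submodular and nonnegative on $\RR$, and $g(C)=0$. Indeed, the function subtracted is modular, and the choice of $\eps_P\geq 0$ keeps $g$ nonnegative. The new $g$ vanishes on $Y$, and also on the old $C$, which is disjoint from $P$. Hence $0\leq g(C\cup Y)\leq g(C)+g(Y)-g(C\cap Y)\leq 0$.

At the end, $f(X)=g(X)+\mu+\sum_P\eps_P|X\cap P|$ on $\RR$, where the sum is over the sets $P$ that were used. Each of them has at most two elements and meets $S^*$. Since $g(C)=0$ and $g(S^*)\geq 0$,
\[
f(C)\ \leq\ \mu+2\sum_P\eps_P\ \leq\ 2\Bigl(\mu+\sum_P\eps_P\Bigr)\ \leq\ 2f(S^*),
\]
as required. \qed

\medskip
These two lemmas suffice for monotone $f$. The round-up case needs one more observation.

\begin{lemma}\label{lem:top}
If the round-up property holds, then the vector $\ub$ of tight bounds is feasible.
\end{lemma}
{\bf Proof:} Each constraint involves at most two variables. So it is enough to find, for given $i$ and $j$, a feasible $\x$ with $x_i=u_i$ and $x_j=u_j$. Among the feasible $\x$ with $x_i=u_i$ take one with $x_j$ largest, and suppose that $x_j<u_j$. Among the feasible $\y$ with $y_j>x_j$ take one with $y_i$ largest. Both exist by tightness, and $y_i<x_i$ by the choice of $\x$. The round-up property gives a feasible $\z\geq(\x+\y)/2$. Then $z_j>x_j$ and $z_i>y_i$, contrary to the choice of $\y$. \qed

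\begin{theorem}[Hochbaum]\label{thm:main}
Consider a feasible instance of SM2-multi with $f\geq 0$. If $f$ is monotone or the round-up property holds, then a feasible solution of value at most twice the optimum can be found in time polynomial in $n$, $m$ and $U$. For SM2 the time is strongly polynomial.
\end{theorem}
{\bf Proof:} Compute $C$ by Lemma \ref{lem:ratio}. By Lemma \ref{lem:pairs} it contains a feasible set $S$, which 2SAT finds after adding ``$e\notin X$'' for all $e\notin C$.

If $f$ is monotone, return $S$. Its value is $f(S)\leq f(C)\leq 2f(S^*)$.

If the round-up property holds, return $C$. By Lemma \ref{lem:top} the set $E$ is feasible, so every clause has a positive literal. The set $C$ satisfies the implications because $C\in\RR$. The other clauses have only positive literals, and $C$ satisfies them because $C\supseteq S$. Thus $C$ is feasible.

The algorithm makes polynomially many calls to the two subroutines. The coefficients enter only in the tests $ap+bq<c$. Each of the at most $|E|$ numbers $\eps_P$ is obtained from a value of $f$ by subtracting $\mu$, subtracting each earlier $\eps$ at most twice, and dividing by $1$ or $2$. So for rational values of $f$ all numbers have polynomial length. \qed

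\begin{remark}\label{rem:multi}
In the round-up case, \cite[Lemma 1]{Hoc} returns the union of the two copies in the relaxed solution. For multi-sets this union need not be feasible. Take $x_1=x_2$, $x_1+x_2=2$, $\ub=(2,2)$ and $f(\x)=x_1(2-x_1)$. The only real solution is $(1,1)$, so the round-up property holds. The optimal copies are $(2,2)$ and $(0,0)$, and their union is $(2,2)$. Tightening the bounds and applying Lemma \ref{lem:top} is what rules out such examples here.
\end{remark}

\section{The factor $2$ is best possible}\label{sec:lower}

In \cite{Hoc} the optimality of the factor $2$ is stated under the assumption P$\neq$NP and is deduced from Goel et al.\ \cite{GKTW}. Their bound counts oracle calls and needs no complexity assumption. For completeness we prove it in that form.

\begin{theorem}[Goel et al.]\label{thm:lower}
For any fixed $\alpha<2$, no algorithm with polynomially many oracle calls is an $\alpha$-approximation for SM2. This holds even for vertex cover on a perfect matching, with $f$ nonnegative and monotone.
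\end{theorem}
{\bf Proof:} Choose $0<\delta<1$ with $\alpha<2/(1+\delta)$. Take a matching with $k$ edges and put $t=(1+\delta)k/2$. Let $H$ contain one endpoint of each edge, chosen uniformly and independently. Define
\[
f_0(X)=\min\{k,|X|\},\qquad
f_H(X)=\min\bigl\{k,\ |X\setminus H|+\min\{t,|X\cap H|\}\bigr\}.
\]
Both functions are monotone and submodular, since this class is closed under sums and under taking the minimum with a constant. Every cover has value $k$ under $f_0$, while the cover $H$ has $f_H(H)=t$.

If $f_H(X)\neq f_0(X)$, then $|X\cap H|>t$ and $|X\setminus H|<k-t$, so $|X\cap H|-|X\setminus H|>\delta k$. For fixed $X$ this difference is a sum of at most $k$ independent uniform signs. By Hoeffding's inequality it exceeds $\delta k$ with probability at most $e^{-\delta^2k/2}$.

Run the algorithm on $f_0$, and count its output as one of its $q$ queries. With probability at least $1-qe^{-\delta^2k/2}$, the function $f_H$ agrees with $f_0$ on all of them. The run on $f_H$ is then identical, and returns a cover of value $k>\alpha t$. For $q$ polynomial in $k$ this probability tends to $1$. Averaging over the random bits extends the argument to randomized algorithms. \qed

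\section{Conclusions}

The $2$-approximation for SM2 and SM2-multi follows from the vertex cover argument, applied to the sets of at most two elements that every feasible solution meets. That argument gives a set of cost at most twice the optimum, which satisfies the implications and contains a feasible solution. The two hypotheses of the theorem matter only at the last step. Monotonicity of $f$ lets us pass to the feasible subset at no cost, and the round-up property makes the set itself feasible.

\end{document}
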